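\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cper}{c_{\mathrm{per}}}
\newcommand{\oW}{\overline{W}}
\newcommand{\oL}{\overline{L}}

\title[Time averages versus Abel means]{Time averages versus Abel means for Tonelli Hamilton-Jacobi equations on Euclidean space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Cannarsa and Mendico proved that the time averages and the Abel means of the value function of a controllable system on $\R^d$ have a common limit, provided that the Lagrangian is confining and is minimized at an equilibrium. We study what is left without the equilibrium, for the Tonelli Lagrangians $\frac12|u-P|^2+W(x)$ with $P\neq0$ and $W$ bounded. If $W$ has uniform radial limits, then both means converge locally uniformly to constants, and these agree only when resting or drifting freely is asymptotically optimal. For $d\ge2$ they differ already for rational potentials, and any ordered pair of slowly varying functions with sufficiently small joint range is realized by some smooth $W$. For $d=1$, convergence of the time averages forces convergence of the Abel means, with a stability estimate whose optimal exponent is $1/3$, while the converse is false.
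\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

There are two classical ways to compute the critical constant of a Hamilton-Jacobi equation. Given a control system $\dot\gamma=f(\gamma,u)$, $\gamma(0)=x$, and a Lagrangian $L$, one sets
\begin{equation}\label{eq:values}
V_T(x)=\inf_u\int_0^TL(\gamma,u)\,dt,\qquad
v_\lambda(x)=\inf_u\int_0^\infty e^{-\lambda t}L(\gamma,u)\,dt,
\end{equation}
and takes the limit of the time averages $V_T/T$ as $T\to\infty$, or of the Abel means $\lambda v_\lambda$ as $\lambda\downarrow0$. For a bounded cost and no control the two procedures are equivalent, by the theorem of Hardy and Littlewood \cite{HL}. For convex coercive Hamiltonians they give the same constant in periodic \cite{LPV}, almost periodic \cite{I} and stationary ergodic \cite{RT,S} media. For bounded costs they are also equivalent whenever the convergence is uniform on the whole state space, see \cite{A,LS,OV}.

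On $\R^d$ the natural notion of convergence is the locally uniform one. Cannarsa and Mendico \cite{CM} proved that $V_T/T$ converges in this sense for a large class of controllable systems, and formulated a locally uniform Abelian-Tauberian Theorem \cite[Theorems 5.3 and A.1]{CM}. Their key assumption, {\bf (L3)} below, has two parts: $L$ stays above its minimum by a fixed amount outside a compact set, and the minimum is attained at a pair $(x^*,u^*)$ with $f(x^*,u^*)=0$. For the vanishing discount problem on noncompact spaces we also refer to \cite{IS,TZ,D}.

The purpose of this paper is to determine how much of this survives when the identity $f(x^*,u^*)=0$ is removed. It is enough to look at the simplest model,
\begin{equation}\label{eq:model}
f(x,u)=u,\qquad L(x,u)=\tfrac12|u-P|^2+W(x),
\end{equation}
where $P\in\R^d\setminus\{0\}$ and $W$ is bounded and continuous. Its Hamiltonian, $H(x,p)=\frac12|p|^2-\langle P,p\rangle-W(x)$, is that of the usual cell problem for a mechanical system.

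The first part of the paper deals with potentials such that $W(r\theta)\to w(\theta)$ as $r\to\infty$, uniformly on the unit sphere. We prove that $V_T/T$ and $\lambda v_\lambda$ converge locally uniformly to constants $a\le b$ and that, with $\hat P=P/|P|$,
\[
a=b\quad\Longleftrightarrow\quad a=\min\big\{\tfrac12|P|^2+\inf W,\ w(\hat P)\big\}
\]
(Theorem \ref{thm:dichotomy}). The two numbers on the right are the cost of resting and the cost of moving with velocity $P$. So the limits differ as soon as control can improve on both. This happens, for instance, for
\[
W(x)=\frac{x_2^2}{1+|x|^2}\qquad(x\in\R^2)
\]
and every $P$ off the coordinate axes. If $d\ge2$ and $w$ is of class $C^2$, then as $|P|\to\infty$
\[
a=w(\hat P)-\frac{|\nabla w(\hat P)|^2}{|P|^2}+O(|P|^{-4}),\qquad
b=w(\hat P)-\frac{\pi^2}{12}\,\frac{|\nabla w(\hat P)|^2}{|P|^2}+O(|P|^{-4})
\]
(Theorem \ref{thm:size}). We use this to show that, for $d\ge2$, the two means can be made to follow any slowly varying functions $\varphi\le\psi$ with values in an interval of length $\eps_0|P|^2$ (Theorem \ref{thm:prescribe}). In particular, either mean may converge while the other does not.

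In the second part we show that the line behaves differently. Let $a^\pm$ and $b^\pm$ be the upper and lower limits of $V_T/T$ and $\lambda v_\lambda$. For $d=1$, and for a class {\bf (T)} of uniformly convex Lagrangians which contains \eqref{eq:model}, we prove that
\begin{equation}\label{eq:cube}
a^-\le b^-\le b^+\le a^-+C\,(a^+-a^-)^{1/3}
\end{equation}
(Theorem \ref{thm:line}). Thus the Abelian half of the theorem holds with no confinement or recurrence assumption. The exponent $1/3$ is optimal, and the Tauberian half fails: the Abel means may converge to a number larger than $a^+$ (Theorem \ref{thm:sharp}). The Lagrangians of Example \ref{ex:rational} (with $\eta>0$) and of Theorems \ref{thm:prescribe} and \ref{thm:sharp} satisfy every assumption of \cite[Theorem 5.3]{CM} except $f(x^*,u^*)=0$.

Let us compare these results with the closest earlier ones. Lehrer and Sorin \cite{LS} found a dynamic programming problem whose two means have different pointwise limits. Oliu-Barton and Vigeral \cite[Section 4]{OV} gave a continuous-time version, based on a system from \cite{QR}; see also \cite{Sh}, and \cite{BFZ} for sequences. The idea that a scale invariant problem can separate the two means is present in \cite{LS,OV}. The idea of destroying convergence by slow oscillations transported from infinity is also known, see \cite{BS}. The differences are the following.
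\begin{enumerate}
\item The system in \cite{OV} is not controllable, the limits are discontinuous, and the convergence is not locally uniform. Here $H$ is Tonelli, $V_T$ and $v_\lambda$ are equi-Lipschitz on $\R^d$, and the limits are constants. We know of no earlier Tonelli example with two different limits.
\item For potentials with radial limits we characterize equality, and show that it is exceptional when $d\ge2$ and $\sup W-\inf W<\frac12|P|^2$.
\item We decide each of the two implications in each dimension, and find the optimal modulus for the one that holds.
\end{enumerate}

Here is the plan of the paper. Section \ref{sec:prel} contains notation and two elementary tools, and Section \ref{sec:set} the assumptions and some a priori bounds. Potentials with radial limits are studied in Section \ref{sec:radial}. In Section \ref{sec:prescribe} we prescribe both means, and in Section \ref{sec:line} we treat the case $d=1$. Appendix \ref{sec:app} shows that the Abelian-Tauberian Theorem is restored, under {\bf (T)}, on balls of radius $\eps T$. The limits in our examples are uniform on all balls of radius $o(T)$.

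\section{Preliminaries}\label{sec:prel}

\subsection{Notation}
We write $\overline B_R$ for the closed ball of radius $R$ about $0$, $\Sp$ for the unit sphere, and $|E|$ for the Lebesgue measure of $E\subset\R$. The space $C_b^\infty$ consists of the smooth functions which are bounded together with each of their derivatives. A \emph{curve} is a locally absolutely continuous map with derivative in $L^2_{\rm loc}$. Along a trajectory-control pair we set
\[
J(t)=\int_0^tL(\gamma(s),u(s))\,ds .
\]
We use the two probability densities $\rho_1=\mathbf 1_{[0,1]}$ and $\rho_2(t)=e^{-t}$ on $[0,\infty)$.

\subsection{Weighted integrals}
If $L$ is bounded below, Fubini's theorem gives
\begin{equation}\label{eq:abel}
\lambda\int_0^\infty e^{-\lambda t}L(\gamma,u)\,dt=\lambda^2\int_0^\infty e^{-\lambda t}J(t)\,dt .
\end{equation}
The right-hand side is the mean of $J(t)/t$ for the probability measure $\lambda^2te^{-\lambda t}dt$, whose mass escapes to infinity as $\lambda\downarrow0$. Next, any curve with $y(0)=0$ satisfies
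\begin{equation}\label{eq:hardy}
\int_0^\infty\rho_i(t)\frac{|y(t)|^2}{t^2}\,dt\le4\int_0^\infty\rho_i(t)|\dot y(t)|^2\,dt\qquad(i=1,2).
\end{equation}
For the weight $\mathbf 1_{[0,T]}$ this is Hardy's inequality, and $\rho_2=\int_0^\infty e^{-T}\mathbf 1_{[0,T]}\,dT$.

\section{Settings and assumptions}\label{sec:set}

The controls in \eqref{eq:values} are locally square integrable. The assumptions of \cite{CM} on a continuous $f:\R^d\times\R^m\to\R^d$ and on $L\in C^2(\R^d\times\R^m)$ are as follows.
\begin{itemize}
\item[{\bf (F0)}] $|f(x,u)-f(y,u)|\le c_f(1+|u|)|x-y|$ and $|f(x,u)|\le c_f(1+|u|)(1+|x|)$.
\item[{\bf (L1)}] $L\le\beta(|x|)(1+|u|^2)$ with $\beta$ nondecreasing, $|D_xL|\le\ell_1(1+|u|^2)$, and $D_u^2L\ge\ell_1^{-1}I$.
\item[{\bf (L2)}] For some $u^*$ one has $L(x,u)\ge L(x,u^*)$ for all $(x,u)$.
\item[{\bf (L3)}] {\bf (a)} For some compact $\mathcal K$ and some $\Theta>0$ one has $L(x,u)\ge\Theta+\min_{\mathcal K}L(\cdot,u^*)$ whenever $x\notin\mathcal K$.

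{\bf (b)} $f(x^*,u^*)=0$ for some minimizer $x^*$ of $L(\cdot,u^*)$ on $\mathcal K$.
\item[{\bf (LUGC)}] Any point of $\overline B_R$ can be steered to any other in a time $T_R$, by a control with $\int_0^{T_R}|u|^2dt\le C_R$.
\end{itemize}
We shall mostly work in the following Tonelli class.
\begin{itemize}
\item[{\bf (T)}] $f(x,u)=u$, the functions $L$, $D_uL$, $D_u^2L$ are continuous, {\bf (L2)} holds, and for some $\ell\ge1$
\[
\ell^{-1}I\le D_u^2L\le\ell I,\qquad|u^*|\le\ell,\qquad|L(\cdot,u^*)|\le\ell .
\]
\end{itemize}
Under {\bf (T)} we have
\begin{equation}\label{eq:quad}
\frac1{2\ell}|u-u^*|^2-\ell\le L(x,u)\le\frac\ell2|u-u^*|^2+\ell .
\end{equation}
The model \eqref{eq:model} satisfies {\bf (T)} with $u^*=P$. If $W\in C_b^\infty$, it also satisfies {\bf (F0)}, {\bf (L1)}, {\bf (L2)} and {\bf (LUGC)}. It violates {\bf (L3b)}, because $f(x,u^*)=P$.

\begin{lemma}\label{lem:lip}
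Assume {\bf (T)}. Then $V_T$ and $v_\lambda$ are Lipschitz on $\R^d$, with a constant which depends only on $\ell$.
\end{lemma}
\begin{proof}
By \eqref{eq:quad}, $|V_T|\le\ell T$ and $|\lambda v_\lambda|\le\ell$. Let $\tau=|x-y|$. Moving from $x$ to $y$ at unit speed gives
\[
v_\lambda(x)\le C\tau+e^{-\lambda\tau}v_\lambda(y)\le v_\lambda(y)+(C+\ell)\tau .
\]
If $\tau<T$, it also gives $V_T(x)\le C\tau+V_{T-\tau}(y)\le V_T(y)+(C+\ell)\tau$. If $\tau\ge T$, then $V_T(x)-V_T(y)\le2\ell\tau$.
\end{proof}

Consequently, under {\bf (T)} the numbers
\[
a^-=\liminf_{T\to\infty}\frac{V_T(x)}T,\qquad b^-=\liminf_{\lambda\downarrow0}\lambda v_\lambda(x),
\]
and the corresponding upper limits $a^+$, $b^+$ do not depend on $x$. Convergence at the origin implies uniform convergence on balls of radius $o(T)$, respectively $o(1/\lambda)$. Since $J(t)\ge V_t(x)$, formula \eqref{eq:abel} yields
\begin{equation}\label{eq:trivial}
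a^-\le b^- .
\end{equation}

Before turning to counterexamples, we record how far {\bf (L3)} can be relaxed by an elementary argument. Set
\[
\cper=\inf\Big\{\frac{J(\tau)}\tau:\ \tau>0,\ \gamma(\tau)=\gamma(0)\Big\},\qquad
c_\infty=\liminf_{|x|\to\infty}\ \inf_uL(x,u).
\]
Under {\bf (L2)} and {\bf (L3)} one has $\cper=\min L<c_\infty$. The condition in the next result is close in spirit to the confinement assumption of \cite{IS}.

\begin{proposition}\label{prop:conf}
Assume {\bf (F0)}, {\bf (L1)}, {\bf (LUGC)}, and let $L$ be bounded below. If $\cper\le c_\infty$, then $V_T/T$ and $\lambda v_\lambda$ converge to $\cper$ locally uniformly.
\end{proposition}
\begin{proof}
Fix $c'<\cper<c''$. Take $R$ so large that $L(x,u)\ge c'$ for $|x|>R$ and $\overline B_R$ contains a closed trajectory of mean cost less than $c''$. By Gronwall's inequality and {\bf (L1)}, the trajectories provided by {\bf (LUGC)} cost at most a constant $K_R$.

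Let $x\in\overline B_R$. Steering $x$ to the closed trajectory and repeating the latter, we get $J(t)\le c''t+K$ for all $t$, with $K$ independent of $x$. Conversely, take any trajectory from $x$ and any $t>0$. Let $t_0\le t$ be its last time in $\overline B_R$. Steering $\gamma(t_0)$ back to $x$ produces a closed trajectory, so $J(t_0)+K_R\ge c'(t_0+T_R)$. Hence $J(t)\ge c't+c'T_R-K_R$. These two bounds and \eqref{eq:abel} give the conclusion.
\end{proof}

\section{Potentials with radial limits: two critical constants}\label{sec:radial}

In this section and the next one, $f$ and $L$ are given by \eqref{eq:model}. For $w\in C(\Sp)$ and $\mu\le\min w$ define
\[
\oW(x)=w(x/|x|)\quad(x\ne0),\qquad\oW(0)=\mu,\qquad\oL(x,u)=\tfrac12|u-P|^2+\oW(x),
\]
and
\[
E_i(w,\mu)=\min_{\gamma(0)=0}\int_0^\infty\rho_i(t)\,\oL(\gamma,\dot\gamma)\,dt\qquad(i=1,2).
\]
The minima exist by the direct method, because $\oW$ is bounded and lower semicontinuous.

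\begin{lemma}\label{lem:blow}
Let $\mu=\inf W$. Suppose that $T_n\to\infty$ and $W(T_nx)\to w(x/|x|)$ locally uniformly on $\R^d\setminus\{0\}$. Then
\[
\frac{V_{T_n}(0)}{T_n}\to E_1(w,\mu),\qquad\frac{v_{1/T_n}(0)}{T_n}\to E_2(w,\mu).
\]
\end{lemma}
\begin{proof}
Replacing $\gamma(t)$ by $\gamma(T_nt)/T_n$, we see that $V_{T_n}(z)/T_n$ and $v_{1/T_n}(z)/T_n$ are the infima of
\[
\int_0^\infty\rho_i\Big(\tfrac12|\dot\gamma-P|^2+W(T_n\gamma)\Big)dt\qquad(i=1,2)
\]
over all curves with $\gamma(0)=z/T_n$.

Take $z=0$ and curves $\gamma_n$ within $1/n$ of the infimum. Their derivatives are bounded in $L^2(\rho_i\,dt)$. So any subsequence has a further one along which $\dot\gamma_n\rightharpoonup\dot\gamma$ in that space and $\gamma_n\to\gamma$ pointwise on the support of $\rho_i$. There we have $\liminf_nW(T_n\gamma_n(t))\ge\oW(\gamma(t))$: by assumption if $\gamma(t)\ne0$, and because $W\ge\mu$ otherwise. Weak lower semicontinuity and Fatou's lemma show that the lower limit of the infima is at least $E_i(w,\mu)$.

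Now let $\gamma$ be optimal for $E_i(w,\mu)$, fix any $z$, and use the curve $\gamma+z/T_n$. The quantity $W(T_n\gamma(t)+z)$ tends to $\oW(\gamma(t))$ if $\gamma(t)\ne0$, and equals $W(z)$ otherwise. By dominated convergence and Lemma \ref{lem:lip}, the upper limit of the infima at the origin is at most $E_i(w,\mu)+W(z)-\mu$. It remains to take the infimum over $z$.
\end{proof}

We say that $W$ has \emph{radial limit} $w$ if $W(r\theta)\to w(\theta)$ as $r\to\infty$, uniformly on $\Sp$.

\begin{theorem}[{\bf Characterization of equality}]\label{thm:dichotomy}
Let $P\ne0$, and let the bounded continuous potential $W$ have radial limit $w$. Then $V_T/T\to a$ and $\lambda v_\lambda\to b$ locally uniformly, where
\[
a\le b\le c:=\min\big\{\tfrac12|P|^2+\inf W,\ w(\hat P)\big\}.
\]
Moreover, $a=b$ if and only if $a=c$. In particular, $a<b<c$ if
\begin{equation}\label{eq:ray}
\tfrac12|v-P|^2+w(v/|v|)<c\quad\text{for some }v\ne0 .
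\end{equation}
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:blow} and \ref{lem:lip} the limits exist, with $a=E_1(w,\mu)$, $b=E_2(w,\mu)$ and $\mu=\inf W$. The curves $\gamma\equiv0$ and $\gamma(t)=tP$ give $b\le c$, and \eqref{eq:trivial} gives $a\le b$. Under \eqref{eq:ray}, the curve $tv$ gives $b<c$. So we only have to prove that $a=b$ implies $a\ge c$.

Since $\oW$ is invariant under dilations, every curve starting at $0$ satisfies
\begin{equation}\label{eq:allt}
\overline J(t):=\int_0^t\oL(\gamma,\dot\gamma)\,ds\ge at\qquad(t\ge0).
\end{equation}
Assume $a=b$ and let $\gamma$ be optimal for $E_2$. By \eqref{eq:abel},
\[
\int_0^\infty e^{-t}\big(\overline J(t)-at\big)\,dt=0 .
\]
Therefore $\overline J(t)=at$ for all $t$, that is, $\gamma$ is optimal for all horizons at once. In particular,
\begin{equation}\label{eq:const}
\tfrac12|\dot\gamma-P|^2+\oW(\gamma)=a\quad\text{a.e.}
\end{equation}

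If $\gamma\equiv0$, then $a=\frac12|P|^2+\mu\ge c$. Otherwise, take any $t$ with $\gamma(t)\ne0$. Follow $\gamma$ up to time $t$ and then move with velocity $P$. Applying \eqref{eq:allt} to this curve we obtain
\[
ah\le\int_0^h\oW(\gamma(t)+sP)\,ds\qquad(h>0),
\]
whence $a\le\oW(\gamma(t))$. By \eqref{eq:const}, $\dot\gamma=P$ a.e.\ on the open set $\{\gamma\ne0\}$. On a component of this set with left endpoint $t_0$ we thus have $\gamma(t)=(t-t_0)P$, and \eqref{eq:const} gives $a=w(\hat P)\ge c$.
\end{proof}

\begin{corollary}\label{cor:generic}
Let $d\ge2$ and $P\ne0$. Among the continuous potentials which have a radial limit and satisfy $\sup W-\inf W<\frac12|P|^2$, those with $a<b$ form an open and dense set in the uniform norm. This set contains every such potential for which $w$ is differentiable at $\hat P$ with $\nabla w(\hat P)\ne0$.
\end{corollary}
\begin{proof}
For these potentials $c=w(\hat P)$. If $g=\nabla w(\hat P)\ne0$ and $v=P-sg$, then the left-hand side of \eqref{eq:ray} is $w(\hat P)-s|g|^2/|P|+o(s)$. So \eqref{eq:ray} holds for small $s>0$. Density follows by adding to $W$ the function $\min\{|x|,1\}(\tilde w-w)(x/|x|)$, where $\tilde w$ is smooth, uniformly close to $w$, and $\nabla\tilde w(\hat P)\ne0$. Openness holds because $a$ and $b$ are $1$-Lipschitz functions of $W$.
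\end{proof}

\begin{example}[{\bf A rational potential}]\label{ex:rational}
Let $d\ge2$, $P_1P_2\ne0$, $0\le\eta<\frac12P_1^2$, and
\[
W(x)=\frac{x_2^2-\eta}{1+|x|^2}.
\]
Then $W\in C^\infty_b$, $w(\theta)=\theta_2^2$ and $\inf W=-\eta$. Take $v=P-sP_2\mathbf e_2$ in \eqref{eq:ray}. For $s=1$ the left-hand side is $\frac12P_2^2<\frac12|P|^2-\eta$. For small $s>0$ it is less than $w(\hat P)$, since its derivative at $s=0$ is negative. The better of these two choices satisfies \eqref{eq:ray}, and so $a<b$.

If $\eta>0$, then {\bf (L3a)} holds with $\mathcal K=\overline B_1$ and $\Theta=\eta/2$. Moreover, $c_\infty=0$ and $\cper=\frac12|P|^2-\eta$, because $\int\langle P,\dot\gamma\rangle\,dt$ vanishes on closed curves. Now $P$ can be taken arbitrarily small. Hence there is no $\eps>0$ for which equality of the two limits survives when {\bf (L3b)} is relaxed to $|f(x^*,u^*)|\le\eps$, or when the condition of Proposition \ref{prop:conf} is relaxed to $\cper\le c_\infty+\eps$.
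\end{example}

\begin{remark}
The argument given for \cite[Theorem A.1]{CM} uses the boundedness of optimal trajectories, which is derived there from {\bf (L3)}. Example \ref{ex:rational} does not contradict that theorem under {\bf (L3)}, but shows that it needs an assumption of this kind.
\end{remark}

We now estimate the distance between the two constants.

\begin{theorem}[{\bf Size of the discrepancy}]\label{thm:size}
Let $d\ge2$, $w\in C^2(\Sp)$ and $\mu\le\min w$. Let $K$ be such that
\begin{equation}\label{eq:taylor}
|\oW(\theta+z)-w(\theta)-\langle\nabla w(\theta),z\rangle|\le K|z|^2\qquad(\theta\in\Sp,\ z\in\R^d).
\end{equation}
Set $k_1=1$, $k_2=\pi^2/12$ and $g=\nabla w(\hat P)$. If $|P|^2\ge16K$, then
\[
\Big|E_i(w,\mu)-w(\hat P)+k_i\frac{|g|^2}{|P|^2}\Big|\le\frac{16K|g|^2}{|P|^4}\qquad(i=1,2).
\]
\end{theorem}
Such a $K$ exists, by Taylor's formula for $|z|\le\frac12$ and by boundedness for $|z|>\frac12$. Since $a=E_1$ and $b=E_2$, the expansions stated in the introduction follow.
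\begin{proof}
Write a curve of finite cost as $\gamma(t)=tP+y(t)$. Then $\oW(\gamma)=\oW\big(\hat P+\frac{y}{|P|t}\big)$. Set $R_i(t)=\int_t^\infty\rho_i(s)s^{-1}ds$. We have $\int_0^1R_1^2\,dt=\int_0^1\log^2t\,dt=2k_1$. Since $R_2(t)=\int_1^\infty e^{-tr}r^{-1}dr$, we also have
\[
\int_0^\infty\frac{R_2^2}{\rho_2}\,dt=\int_1^\infty\!\!\int_1^\infty\frac{dr\,ds}{rs(r+s-1)}=\int_1^\infty\frac{\log r}{r(r-1)}\,dr=\frac{\pi^2}6=2k_2 .
\]
In particular $R_i|\dot y|$ is integrable, and Fubini's theorem gives $\int\rho_i\,y\,t^{-1}dt=\int R_i\,\dot y\,dt$. By \eqref{eq:taylor} and \eqref{eq:hardy}, the quantity $\int\rho_i\oL(\gamma,\dot\gamma)\,dt-w(\hat P)$ lies between the two functionals
\[
\int_0^\infty\Big[\Big(\frac12\pm\frac{4K}{|P|^2}\Big)\rho_i|\dot y|^2+\frac{R_i}{|P|}\langle g,\dot y\rangle\Big]dt .
\]
Minimizing the integrand pointwise in $\dot y$, we find that their minima are $-k_i|g|^2/(|P|^2\pm8K)$. The estimate follows, because $k_i\le1$ and $|P|^2-8K\ge|P|^2/2$.
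\end{proof}

\section{Prescribed long-time behavior}\label{sec:prescribe}

We call a continuous $\varphi:[0,\infty)\to\R$ \emph{slowly varying} if $\varphi(sT)-\varphi(T)\to0$ as $T\to\infty$, locally uniformly in $s\in(0,\infty)$. An example is $\sin\log\log(3+T)$. To realize such functions we let the radial limit change slowly with the scale. First we check that a shallow well does not affect the limit problems.

\begin{lemma}\label{lem:well}
The numbers $E_i(w,\mu)$ do not depend on $\mu$ in the range $\max w-\frac12|P|^2<\mu\le\min w$.
\end{lemma}
\begin{proof}
Let $\gamma$ be optimal for $E_i=E_i(w,\mu)$, and let $Z$ be the set of times in the support of $\rho_i$ at which $\gamma$ vanishes. For $t\in Z$ the rest of the curve is optimal for the remaining problem. The value of that problem is $(1-t)E_1$ if $i=1$, by dilation invariance, and $e^{-t}E_2$ if $i=2$. So the absolutely continuous function
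\[
t\mapsto\int_t^\infty\rho_i\big(\oL(\gamma,\dot\gamma)-E_i\big)\,ds
\]
vanishes on $Z$. Its derivative then vanishes a.e.\ on $Z$, and so does $\dot\gamma$. If $|Z|>0$, we get $\frac12|P|^2+\mu=E_i\le w(\hat P)$, which is excluded. Thus $|Z|=0$, and the cost of $\gamma$ is unchanged if $\mu$ is replaced by another value $\mu'$ in the range. This gives $E_i(w,\mu')\le E_i(w,\mu)$, and the roles of $\mu$ and $\mu'$ can be exchanged.
\end{proof}

\begin{theorem}[{\bf Prescribing both means}]\label{thm:prescribe}
Let $d\ge2$. There exists $\eps_0>0$ with the following property. Let $P\ne0$, and let $\varphi\le\psi$ be slowly varying functions with values in a common interval of length $\eps_0|P|^2$. Then there is $W\in C_b^\infty(\R^d)$ such that \eqref{eq:model} satisfies {\bf (L3a)} and, locally uniformly,
\[
\lim_{T\to\infty}\Big(\frac{V_T(x)}T-\varphi(T)\Big)=0,\qquad
\lim_{\lambda\downarrow0}\big(\lambda v_\lambda(x)-\psi(1/\lambda)\big)=0 .
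\]
\end{theorem}
\begin{proof}
Replacing $(P,W)$ by $(\kappa P,\kappa^2W(\cdot/\kappa))$ multiplies $V_T(0)$ and $v_\lambda(0)$ by $\kappa^2$. After a rotation we may therefore take $P=\mathbf e_1$. For $\sigma\ge0$ set
\[
A(\sigma)=E_1(\sigma\theta_2,-\sigma),\qquad B(\sigma)=E_2(\sigma\theta_2,-\sigma).
\]
These functions are infima of affine functions of $\sigma$ with slopes in $[-1,1]$. So they are concave and Lipschitz. Also, $-\sigma\le A(\sigma)\le0$. Theorem \ref{thm:size} applies with $|g|=\sigma$ and $K$ proportional to $\sigma$, and gives
\[
A(\sigma)=-\sigma^2+O(\sigma^3),\qquad B(\sigma)=-\tfrac{\pi^2}{12}\sigma^2+O(\sigma^3).
\]
By concavity, a derivative at $\sigma$ lies between the left and right difference quotients of step $\sigma^{3/2}$. Hence $G=B-A$ satisfies $G'(\sigma)=(2-\frac{\pi^2}6)\sigma+O(\sigma^{3/2})$ a.e. So $G$ is an increasing homeomorphism of $[0,\sigma_0]$ onto $[0,G(\sigma_0)]$ for some $\sigma_0\in(0,\frac1{10}]$. We take $\eps_0=\min\{G(\sigma_0),\frac1{10}\}$.

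Given $\varphi$ and $\psi$, define
\[
\sigma(r)=G^{-1}\big(\psi(r)-\varphi(r)\big),\qquad h(r)=\varphi(r)-A(\sigma(r)).
\]
Both functions are bounded, and they are slowly varying because $G^{-1}$ and $A$ are uniformly continuous. Let $W_1$ be the convolution of
\[
x\mapsto h(|x|)+\sigma(|x|)\frac{x_2}{|x|}
\]
with a fixed compactly supported mollifier. Then $W_1\in C_b^\infty$ and $\sup W_1-\inf W_1\le\eps_0+3\sigma_0\le\frac25$. Set
\[
\mu=\inf W_1-\tfrac1{20},\qquad W=(1-\zeta)W_1+\zeta\mu,
\]
where $0\le\zeta\le1$ is smooth, supported in $\overline B_1$, and $\zeta(0)=1$. Then {\bf (L3a)} holds, $\inf W=\mu$, and $\sup W<\mu+\frac12$.

Any sequence $T_n\to\infty$ has a subsequence along which $h(T_n)\to\bar h$ and $\sigma(T_n)\to\bar\sigma$. By slow variation, $W(T_nx)\to\bar h+\bar\sigma x_2/|x|$ locally uniformly away from the origin. Lemma \ref{lem:blow} shows that the two means converge along this subsequence to $E_i(\bar h+\bar\sigma\theta_2,\mu)$. By Lemma \ref{lem:well} we may replace $\mu$ by $\bar h-\bar\sigma$. So the limits are
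\[
\bar h+A(\bar\sigma)=\lim_n\varphi(T_n),\qquad\bar h+B(\bar\sigma)=\lim_n\psi(T_n).
\]
This proves the claim at $x=0$, and Lemma \ref{lem:lip} does the rest.
\end{proof}

Choosing $\varphi$ divergent shows that the existence of the critical constant \cite[Theorem 5.3]{CM} fails without {\bf (L3b)}. Choosing one of $\varphi$, $\psi$ constant and the other divergent shows that, for $d\ge2$, both implications of the Abelian-Tauberian Theorem fail even as statements about the existence of a limit.

\section{The one-dimensional case}\label{sec:line}

On the line, trajectories which are good for different horizons have to travel along the same path. This allows us to compare all of them with a single curve.

\begin{theorem}[{\bf Abelian theorem on the line}]\label{thm:line}
Assume {\bf (T)} and $d=1$. Then \eqref{eq:cube} holds with a constant $C$ which depends only on $\ell$. In particular, if $V_T/T$ converges, then $\lambda v_\lambda$ converges to the same limit.
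\end{theorem}
\begin{proof}
In view of \eqref{eq:trivial}, only the last inequality needs a proof. After a reflection we have $u^*\ge0$. Subtracting from $L$ the constant $a^-\in[-\ell,\ell]$, we may assume $a^-=0$. Set $\eta=a^+\le2\ell$ and $c=\inf_xL(x,0)$. Constant curves give $b^+\le c$. So we are done unless
\begin{equation}\label{eq:cbig}
c>2\eta+\eta^{1/3},
\end{equation}
which we assume from now on. Below, $C$ depends only on $\ell$.

We begin by constructing the reference curve. Since $L(x,0)>0$, the minimum
\[
p(x)=\min_{u>0}\frac{L(x,u)}u
\]
is attained at some $\nu(x)>0$. The strictly convex function $u\mapsto L(x,u)-p(x)u$ vanishes at $\nu(x)$ together with its derivative. Hence $\nu(x)$ is unique and
\begin{equation}\label{eq:weier}
\frac1{2\ell}(u-\nu(x))^2\le L(x,u)-p(x)u\le\frac\ell2(u-\nu(x))^2\qquad(u\in\R).
\end{equation}
Taking $u=0$ gives $2c/\ell\le\nu^2\le C$. By these bounds and uniqueness, $\nu$ and $p$ are continuous. Let $X:\R\to\R$ be the inverse of $y\mapsto\int_0^ydx/\nu(x)$, so that $\dot X=\nu(X)$, and put
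\[
S(s)=\int_0^{X(s)}p(x)\,dx=\int_0^sL(X,\dot X)\,dt .
\]
Then $|S'|\le C$, and $S(s)\ge V_s(0)\ge-o(s)$ as $s\to+\infty$.

Any curve from $0$ can be written as $\gamma(t)=X(s(t))$, and then $\dot\gamma-\nu(\gamma)=\nu(\gamma)(\dot s-1)$. By \eqref{eq:weier} and Jensen's inequality,
\begin{equation}\label{eq:delay}
J(T)\ge S(s(T))+\frac c{\ell^2}\,\frac{(s(T)-T)^2}T .
\end{equation}
For each $T$ choose a curve with $J(T)\le V_T(0)+1\le(\eta+o(1))T$, and write $s_T=s(T)$.

We claim that $s_T>0$ for large $T$. Indeed, $D_uL(x,0)\le0$ by {\bf (L2)} and convexity. If $\gamma(T)\le0$, convexity therefore gives
\[
J(T)\ge\int_0^TL(\gamma,0)\,dt+\int_0^{\gamma(T)}D_uL(x,0)\,dx\ge cT,
\]
which is impossible for large $T$ because $c>\eta$.

From \eqref{eq:delay} and $|S(s)|\le C|s|$ we get $s_T=O(T)$, and hence $S(s_T)\ge-o(T)$. Using \eqref{eq:delay} again, and then \eqref{eq:cbig}, we obtain
\[
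\limsup_{T\to\infty}\frac{S(s_T)}T\le\eta,\qquad
\limsup_{T\to\infty}\frac{|s_T-T|}T\le\ell\sqrt{\frac\eta c}\le\ell\,\eta^{1/3}.
\]
Since $|S'|\le C$, it follows that $\limsup_TS(T)/T\le C\eta^{1/3}$. Applying \eqref{eq:abel} to the curve $X$ yields $b^+\le C\eta^{1/3}$.
\end{proof}

The proof suggests how the bound can be attained. The function $S$ should be of size $\delta s$, with zeros at mutual distance $\delta s$, and a fixed fraction of the time should be spent at speed $\sqrt\delta$. A delay $\delta T$ then costs only about $\delta^3T$, so a finite horizon can cheaply be made to end at a zero of $S$.

\begin{theorem}[{\bf Optimality and failure of the converse}]\label{thm:sharp}
Let $d=1$, $P=1$ and $0<\delta\le\frac1{20}$. There exists $W\in C_b^\infty(\R)$ with $|W|\le\frac32$ such that \eqref{eq:model} satisfies {\bf (L3a)} and
\[
b^-=b^+=\frac\delta{6000},\qquad0=a^-<a^+\le8\delta^3 .
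\]
\end{theorem}
All these Lagrangians satisfy {\bf (T)} with $\ell=\frac32$. So the exponent in \eqref{eq:cube} cannot be increased. Moreover, the Abel means converge while the time averages do not, and $a^+<b^-$ if $\delta\le\frac1{220}$.
\begin{proof}
Set $b=\delta/6000$.

\emph{Step 1: a piecewise constant potential.} Let $s_k=(1+\delta)^k$ for $k\ge0$, and
\[
\vartheta=\tfrac1{18}+\tfrac29(\sqrt\delta-\delta)\le\tfrac19 .
\]
Divide each block $[s_k,s_{k+1})$ into three consecutive intervals, of relative lengths $\vartheta$, $\frac12$ and $\frac12-\vartheta$. On them let $n(s)$ equal $2$, $\sqrt\delta$ and $\frac12$, respectively. For $s<1$ let $n(s)=1$. Denote by $E$ the union of the middle intervals. Define
\[
X(s)=\int_0^sn,\qquad S(s)=\int_0^s(n^2-n),\qquad W_0(X(s))=\tfrac12\big(n(s)^2-1\big),
\]
and let $L_0$ be the Lagrangian \eqref{eq:model} with potential $W_0$.

On each block the slopes of $S$ are $2$, $\delta-\sqrt\delta$ and $-\frac14$, and the choice of $\vartheta$ makes their mean zero. The third interval has length at least $\delta s_k/3$. Hence
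\begin{equation}\label{eq:S}
S\ge0,\qquad S(s_k)=0,\qquad S(s)\ge\frac{\delta s}{24}\quad(s\in E).
\end{equation}
The map $X$ is piecewise linear and bi-Lipschitz. Writing a curve from $0$ as $\gamma(t)=X(s(t))$, we have $\dot\gamma=n(s)\dot s$ a.e., and so
\begin{equation}\label{eq:identity}
\int_0^TL_0(\gamma,\dot\gamma)\,dt=S(s(T))+\frac12\int_0^Tn(s)^2(\dot s-1)^2\,dt\ge0 .
\end{equation}

\emph{Step 2: discounted costs for $L_0$.} We claim that every curve from $0$ satisfies
\begin{equation}\label{eq:lower}
\int_0^\infty e^{-\lambda t}\big(L_0(\gamma,\dot\gamma)-b\big)\,dt\ge0\qquad(0<\lambda\le\tfrac14).
\end{equation}
Let $T=1/\lambda$. By \eqref{eq:abel}, \eqref{eq:identity} and $n^2\ge\delta$,
\[
\lambda\int_0^\infty e^{-\lambda t}L_0\,dt=\lambda\int_0^\infty e^{-\lambda t}\Big(\tfrac12n(s)^2(\dot s-1)^2+\lambda S(s)\Big)dt\ge\frac I{eT},
\]
where
\[
I=\int_0^T\Big(\frac\delta2(\dot s-1)^2+\frac{S(s)}T\Big)dt .
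\]
If $s(T)\le T/2$, then $I\ge\delta T/8$ by Jensen's inequality. Otherwise $s(\cdot)$ crosses $[T/4,T/2]$. The blocks contained in this interval have total length at least $T/4-\delta T\ge T/5$. So $E'=E\cap[T/4,T/2]$ has measure at least $T/10$. On $E'$ we have $S/T\ge\delta/96$, by \eqref{eq:S}. Since $(z-1)^2+1\ge|z|/2$ for all $z$,
\[
I\ge\frac\delta{192}\int_0^T\mathbf 1_{E'}(s)|\dot s|\,dt\ge\frac{\delta T}{1920}.
\]
As $1920\,e<6000$, this proves \eqref{eq:lower}.

\emph{Step 3: the smooth potential.} The jump points of $W_0$ lie in $[1,\infty)$. Choose $\zeta\in C_b^\infty$ with values in $[0,1]$, equal to $1$ within distance $\frac14$ of these points and to $0$ at distance more than $\frac12$ from them. Choose a smooth $\zeta_0$ with values in $[0,1]$, supported in $(-2,0)$, with $\zeta_0(-1)=1$. Set
\[
W=W_0+\big(\tfrac32-W_0\big)\zeta+\big(b-\tfrac12\big)\zeta_0 .
\]
Then $W\in C_b^\infty$ and $|W|\le\frac32$. Outside $[-2,0]$ we have $W\ge\frac12(\delta-1)>W(-1)$, so {\bf (L3a)} holds. Moreover,
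\begin{equation}\label{eq:sides}
L(x,u)\ge L_0(x,u)\quad(x\ge0),\qquad L(x,u)\ge b-u\quad(x\le0).
\end{equation}

\emph{Step 4: Abel means.} Resting at $-1$ gives $b^+\le L(-1,0)=b$. Now let $\lambda\le\frac14$, let $\gamma$ be a curve from $0$ of finite discounted cost, and put $\gamma_-=\min\{\gamma,0\}$. By \eqref{eq:sides},
\[
\int_{\{\gamma\le0\}}e^{-\lambda t}(L-b)\,dt\ge-\int_0^\infty e^{-\lambda t}\dot\gamma_-\,dt=-\lambda\int_0^\infty e^{-\lambda t}\gamma_-\,dt\ge0 .
\]
Consider next a component of $\{\gamma>0\}$. Shift the corresponding arc so that it starts at time $0$, and repeat it periodically if the component is bounded. Applying \eqref{eq:lower} to the resulting curve and using \eqref{eq:sides}, we see that the integral of $e^{-\lambda t}(L-b)$ over the component is nonnegative. Summing, we get $\lambda v_\lambda(0)\ge b$. Thus $b^-=b^+=b$.

\emph{Step 5: time averages.} For a curve from $0$ on $[0,T]$, the cost on $\{\gamma\le0\}$ is at least $-\gamma_-(T)\ge0$. The cost on each component of $\{\gamma>0\}$ is nonnegative by \eqref{eq:identity} and \eqref{eq:sides}. So $V_T(0)\ge0$.

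Let $s_k\le T<s_{k+1}$ with $s_k\ge2$. Since $|E\cap[0,s_k]|=(s_k-1)/2\ge s_k/4$, the number
\[
r=\frac{T-s_k}{|E\cap[0,s_k]|}
\]
is at most $4\delta$. Let $s(\cdot)$ start at $0$ and move with speed $1/(1+r)$ in $E$ and with speed $1$ elsewhere. Then $s(T)=s_k$. By \eqref{eq:identity}, the $L_0$-cost of $X(s(\cdot))$ is at most $\frac12\delta r^2T$. This curve has speed at least $\sqrt\delta/2$ and passes near $O(\log T)$ jump points. Hence, for fixed $\delta$,
\[
V_T(0)\le\tfrac12\delta r^2T+O(\log T).
\]
This gives $a^+\le8\delta^3$ and, for $T=s_k$, also $a^-=0$. Finally, $a^+>0$ by Theorem \ref{thm:line}, because $b^+>a^-$.
\end{proof}

\begin{remark}
In this example the Abel limit is the cost of resting in a well. We do not know whether, for $d=1$, convergence of the Abel means implies convergence of the time averages when $\sup W-\inf W$ is small compared with $P^2$.
\end{remark}

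\appendix
\section{Abelian-Tauberian Theorem on expanding balls}\label{sec:app}

By Lemma \ref{lem:lip}, all the limits in our examples are uniform on balls of radius $o(T)$ or $o(1/\lambda)$. The following localized form of the uniform theorems of \cite{A,OV} shows that no counterexample can do better. Convergence on such balls is the one commonly used in homogenization.

\begin{theorem}
Assume {\bf (T)} and let $c\in\R$. The following are equivalent:
\begin{itemize}
\item[($i$)] for some $\eps>0$, $\sup_{\overline B_{\eps T}}|V_T/T-c|\to0$ as $T\to\infty$;
\item[($ii$)] for some $\eps>0$, $\sup_{\overline B_{\eps/\lambda}}|\lambda v_\lambda-c|\to0$ as $\lambda\downarrow0$;
\item[($iii$)] both limits hold for every $\eps>0$.
\end{itemize}
\end{theorem}
\begin{proof}
We may take $c=0$. Assume ($i$) or ($ii$), and fix $R>0$. We claim that, uniformly in $x\in\overline B_{RT}$,
\begin{equation}\label{eq:U}
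\inf_{t\le T}V_t(x)\ge-o(T),\quad\text{and}\quad\sup_{t\le T}J(t)\le o(T)\ \text{ for some curve from }x .
\end{equation}
Let $N\ge2$, $T\ge1$ and $\lambda=1/(NT)$. Consider the curves which are within $1$ of being optimal for $V_{NT}(x)$, for $v_\lambda(x)$, or for some $V_t(x)$ with $t\le T$. Continue those of the last kind with velocity $u^*$. By \eqref{eq:quad}, all of them satisfy $\int_0^T|\dot\gamma|^2dt\le CNT$, with $C$ independent of $N$. So on $[0,T]$ they stay in the ball of radius $(R+\sqrt{CN})T$. Fix $N$ so large that this radius is at most $\eps(N-1)T$.

Under ($i$), set $D(t)=J(t)+V_{NT-t}(\gamma(t))$. By dynamic programming $D$ is nondecreasing, and its total increase is at most $1$ if $\gamma$ is almost optimal for $V_{NT}(x)$. Along all the above curves $D-J=o(T)$ on $[0,T]$. This gives \eqref{eq:U}.

Under ($ii$), set $D(t)=\int_0^te^{-\lambda s}L\,ds+e^{-\lambda t}v_\lambda(\gamma(t))$. Again $D$ is nondecreasing, with total increase at most $1$ if $\gamma$ is almost optimal for $v_\lambda(x)$. Its last term is $o(T)$ on $[0,T]$. An integration by parts then gives $J(t)=\int_0^te^{\lambda s}\,dD(s)+o(T)$, and \eqref{eq:U} follows.

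Clearly \eqref{eq:U} implies that $V_T/T\to0$ uniformly on $\overline B_{RT}$. For the Abel means, fix $M\ge1$, apply \eqref{eq:U} with $T=M/\lambda$, and continue the curve with velocity $u^*$. Splitting the right-hand side of \eqref{eq:abel} at $T$ yields
\[
\limsup_{\lambda\downarrow0}\ \sup_{\overline B_{R/\lambda}}|\lambda v_\lambda|\le C(1+M)e^{-M}.
\]
Letting $M\to\infty$ proves ($iii$), which trivially implies ($i$) and ($ii$).
\end{proof}

\end{document}
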